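# An exponential penalty algorithm for semidefinite feasibility problems with a nearly optimal number of matrix–vector products

Claude

*Autonomous unpublished manuscript*

Let $A_1,\dots,A_m$ be symmetric matrices of norm at most 1. A randomised algorithm of the exponential penalty class is described which returns one of two things. The first is a positive semidefinite $X$ of unit trace, in factored form, with all $\operatorname{tr}A_iX\ge-\epsilon$. The second is a set of multipliers proving that no such matrix has all $\operatorname{tr}A_iX\ge0$. Apart from logarithmic factors, and in exact arithmetic, the algorithm uses $\epsilon^{-3/2}$ matrix–vector products, against $\epsilon^{-5/2}$ for earlier methods. The exponent $3/2$ is proved best possible among randomised methods which reach the data only through such products and must return the solution.

---

Allran and Johnsen (1970) recommended the exponential penalty chiefly as a detector of 'no-domain' problems, whose constraints cannot all be met. They traced this use to Motzkin (1952). They left two difficulties: finitely many large penalty values prove nothing, and it was not known how to reach a verdict with least computation. We settle both, up to logarithmic factors and in the sense made precise below, for linear inequalities on positive semidefinite matrices of unit trace.

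**Problem S.** Given symmetric $N\times N$ matrices $A_1,\dots,A_m$ of spectral norm at most 1, and $0<\epsilon<1$, produce either

(a) a matrix $Y$ with $\operatorname{tr}YY^T=1$ and $\operatorname{tr}A_iYY^T\ge-\epsilon$ for all $i$, or

(b) multipliers $y\ge0$ for which $\sum y_iA_i$ is negative definite.

Answer (b) is a finite proof of no-domain. It also shows that the nonconvex inequalities $x^TA_ix\ge0$ have no common solution $x\ne0$. Answer (a) approximately solves their semidefinite relaxation.

A *product* means one evaluation of $\sum y_iA_iu$ or of $(u^TA_iu')_{i\le m}$, for chosen vectors $y,u,u'$. Each takes one pass through the data. The symbol $\tilde O$ hides powers of $\log((N+m)/\epsilon\delta)$, where $\delta<1/2$ is the permitted probability of failure.

The methods of Nemirovski (2004) and Nesterov (2007) take $\tilde O(1/\epsilon)$ iterations, but each iteration needs a full matrix exponential. Methods using only products include those of Arora, Hazan and Kale (2005), Hazan (2008), Baes, Bürgisser and Nemirovski (2013) and Carmon et al. (2019a). The best bound known to us is $\tilde O(\epsilon^{-5/2})$ products; the last of these papers proves it and reviews its predecessors. The method of Garber and Hazan (2016) reads only part of the data, at the price of higher powers of $1/\epsilon$.

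Theorem 1 solves Problem S with $\tilde O(\epsilon^{-3/2})$ products, and $Y$ has $\tilde O(1/\epsilon)$ columns. Theorem 2 shows that neither exponent can be lowered.

Several ingredients are borrowed:

- The skew-symmetric exponential potential is that of Grigoriadis and Khachiyan (1995), and the basic step is Nemirovski's.
- The estimator is Hutch++ (Meyer et al., 2021).
- Estimating differences of iterates follows Carmon et al. (2019b). Asi et al. (2021) arrange such differences in a binary tree.
- Averaging back towards earlier iterates, also in nested form, is used by Chavdarova et al. (2021).

The main new point is that slight averaging on every dyadic time scale bounds the squared movement on all scales at once. Accurate estimates are then needed only rarely.

## Description of the algorithm

Write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Arithmetic is exact. Elementary functions and Gaussian samples have unit cost.

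Let $d=N+m$ and $L=\lceil C_0\log(nd/\delta)\rceil$, where $n=2^J$ is the least power of two with $n\ge L^8/\epsilon$. Then $L=O(\log(d/\epsilon\delta))$ and $n=\tilde O(1/\epsilon)$. Put

$$h=1/40,\qquad \gamma=L^{-2},\qquad \omega=h(1-\gamma)^J,\qquad \eta=2^{-L}.$$

The absolute constant $C_0$ is large. Thus $L$ exceeds $J+2$, $4\lceil\log_2d\rceil$ and any constant required, and $\omega\ge1/80$. Every quantity of the form $(ndL)^{O(1)}\eta$ met below is less than both $\delta$ and $L^{-10}$. An event whose probability has this form is called *rare*.

Let $B_i=\frac12(A_i+\frac\epsilon2I)$. A pair consisting of a symmetric matrix and an $m$-vector is treated as a block diagonal matrix of order $d$. For $z=(X,y)$ and $\theta=(H,b)$ define

$$G(z)=\Big(\sum y_iB_i,\ (-\langle B_i,X\rangle)_i\Big),\qquad F(\theta)=\operatorname{tr}e^\theta=\operatorname{tr}e^H+\sum e^{b_i}.$$

Then

$$\langle G(z),z\rangle=0,\qquad \|G(z)\|\le\|z\|_1.\tag{1}$$

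At $\theta=G(S,a)$, the second term of $F$ is the Allran–Johnsen penalty at the point $S/\operatorname{tr}S$, with $T=-\operatorname{tr}S$. The first term is the corresponding penalty for the multipliers $a$. If $(S,a)$ grows at the rate $e^\theta$, then $F$ is constant by (1), while $\operatorname{tr}S+\sum a_i$ increases linearly. Eventually $S$ or $a$, normalised, answers Problem S. The algorithm imitates this motion.

*Sketches.* Let $D$ be symmetric and $p\ge2$. Multiply $D$ by $(2p+1)L$ independent standard Gaussian vectors. Let $Q=Q(D,p)$ have that many orthonormal columns, with span containing the results. If $(2p+1)L\ge N$, take $Q=I$ instead. With a new standard Gaussian $N\times p$ matrix $\Gamma$, the *sketch* of $D$ is

$$\hat D=QQ^TD+p^{-1}(I-QQ^T)D\,\Gamma\Gamma^T.$$

*Calls.* Let $\pi$ be a polynomial within $\eta/N$ of $e^x$ on $[-nL,2]$. The *call* $E(\theta,\theta',\ell)$ sketches $D=\pi(H')-\pi(H)$ with $p=48\ell L^7$ and returns $G(\hat D,e^{b'}-e^b)$. The first argument may be the symbol $\varnothing$, for which $\pi(H)$ and all exponentials are read as zero.

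*The recursion.* The procedure $R_j(\theta,v)$ takes a point and an estimate $v$ of $G(e^\theta)$.

- $R_0$ forms and *records* $\theta'=\theta+hv$. It sets $v'=v+E(\theta,\theta',1)$ and returns $\theta+hv'$.
- For $j\ge1$, $R_j$ forms
$$\theta'=R_{j-1}(\theta,v),\qquad \theta''=R_{j-1}\big(\theta',\,v+E(\theta,\theta',2^{j-1})\big)$$
and returns $(1-\gamma)\theta''+\gamma\theta$.

*Stages.* Start from $\theta=-(\log d)I$. A stage replaces $\theta$ by $R_J(\theta,E(\varnothing,\theta,n))$. It then estimates $F(\theta)$ by $\operatorname{tr}\hat D+\sum e^{b_i}$, where $D=\pi(H)$ and $p=L^7$. If the estimate exceeds $3/8$, stop. Otherwise add $(\log2)I$ to $\theta$ and begin another stage. Stop also after $\lceil\log_2d\rceil$ such doublings.

Let $(S,a)=\omega\sum e^{\theta'}$, summed over all recorded points. The answer is $a$ or a factored approximation to $S$, as specified in the proof of Theorem 1. The matrix $S$ itself is never formed.

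## Convergence of the algorithm

Define

$$\Delta(\theta',\theta)=F(\theta')-F(\theta)-\langle e^\theta,\theta'-\theta\rangle,\qquad \rho(\theta,\theta')=\|e^{\theta/2}-e^{\theta'/2}\|_F.$$

**Lemma 1:**

(i) $\Delta(\theta',\theta)\ge\rho(\theta,\theta')^2$.

(ii) $F(\theta')\le e^{\|\theta'-\theta\|}F(\theta)$. If $\|\theta'-\theta\|\le1$, then $\Delta(\theta',\theta)\le F(\theta)\|\theta'-\theta\|^2$.

(iii) $\|e^\theta-e^{\theta'}\|_1\le\big(\sqrt{F(\theta)}+\sqrt{F(\theta')}\big)\rho(\theta,\theta')$.

*Proof:*

Take orthonormal eigenvectors $u_j$ of $\theta$ and $u'_k$ of $\theta'$. Each side of (i) is the sum of its scalar versions with weights $(u_j^Tu'_k)^2$. The scalar inequality reduces to $e^{x/2}\ge1+x/2$.

Part (ii) follows from the Golden–Thompson inequality $\operatorname{tr}e^{\theta'}\le\operatorname{tr}e^\theta e^{\theta'-\theta}$ and from $e^x\le1+x+x^2$ on $[-1,1]$.

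For (iii), apply Cauchy–Schwarz to $U^2-V^2=U(U-V)+(U-V)V$. ∎

**Lemma 2:**

Let $f$ be entire and real on the real axis, and let $|f(x+iy)|\le K$ whenever $y^2\le4(3-x)$, where $K\ge1$. Then a polynomial of degree $O(\sqrt{nL}\,(L+\log K))$ is within $\eta/N$ of $f$ on $[-nL,2]$.

*Proof:*

Put $\beta=\sqrt{nL+2}$. The even function $f(2-w^2)$ is bounded by $K$ on $|\operatorname{Im}w|\le1$. This strip contains the Bernstein ellipse of $[-\beta,\beta]$ with parameter $1+1/\beta$. The Chebyshev interpolant of degree $k$ therefore has error at most $4K\beta(1+1/\beta)^{-k}$ (Trefethen, 2013, Theorem 8.2). Being even, it is a polynomial in $2-w^2$. ∎

In particular $\pi$ may be taken of degree $\tilde O(\sqrt n)$.

Say that a random variable $Z$ has *scale* $\sigma$ if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\sigma^2}$ for $|\lambda|\le1/\sigma$. Suppose each $Z_c$ has, given the past, a scale $\sigma_c$ determined by the past, and that $\sum\sigma_c^2\le V^2$ for a constant $V$. The maximal inequality for the supermartingales $\exp(\pm\sum Z_c/V-\sum\sigma_c^2/V^2)$ gives

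$$\Pr\Big\{\max_k\Big|\sum_{c\le k}Z_c\Big|>LV\Big\}\le2e^{1-L}.\tag{2}$$

**Lemma 3:**

Let $\tau$ be the Frobenius distance from $D$ to the matrices of rank at most $p$. Except with probability $\eta$, we have $\|(I-QQ^T)D\|_F\le3\tau$. Given such a $Q$, and a symmetric $B$ with $\|B\|\le1$, the error $\langle B,\hat D-D\rangle$ has scale $12\|D\|_1/p$.

*Proof:*

With $2p+1$ Gaussian vectors, the expected Frobenius norm of the residual is at most $\sqrt2\,\tau$ (Halko, Martinsson and Tropp, 2011, Theorem 10.5). So each of $L$ independent groups achieves $3\tau$ with probability at least $1/2$.

Let $C$ be the symmetric part of $B(I-QQ^T)D$. Then $\|C\|_F\le3\tau\le3\|D\|_1/\sqrt p$. The error is the mean of $p$ independent copies of $u^TCu-\operatorname{tr}C$, with $u$ standard Gaussian. Diagonalise $C$ and use $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le\frac14$. This shows that the mean has scale $4\|C\|_F/\sqrt p$. ∎

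Consider one stage. Its executions of the $R_j$ are the nodes of a binary tree with leaves $t=1,\dots,n$. Let $\theta_t=(H_t,b_t)$ be the point recorded at leaf $t$, and let $z_t=e^{\theta_t}$. For a call $c=E(\theta,\theta',\ell)$ put

$$\ell_c=\ell,\qquad z^c=e^{\theta'},\qquad \rho_c=\rho(\theta,\theta')+\eta.$$

The result of $c$ is a summand of $v'$ at exactly $\ell_c$ consecutive leaves, which $c$ is said to *serve*. The calls serving a leaf $t$ number at most $L$ and form a chain from $\varnothing$ to $\theta_t$. The second argument of each is the first argument of the next, and $\ell_c$ does not increase along the chain.

**Lemma 4:**

Let a stage start at $\theta^0$ with $F(\theta^0)\le1$, all earlier points having had $F\le4$. Let $R_J$ return $\theta^*$. Outside a rare event:

(i) all points formed have $F\le4$, and $\sum_c\rho_c^2\le L^3$;

(ii) $\theta^*-\theta^0-\omega\sum_tG(z_t)$ has zero matrix block and norm at most 1;

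(iii) $F(\theta^*)\le\frac32F(\theta_t)+3/L$ for every $t$.

*Proof:*

Say that a call $c$ is *regular* if all points formed before it have $F\le4$ and $\sum_{c'\le c}\rho_{c'}^2\le L^3$. This is decided before $c$ draws its random numbers. The first call is regular.

*Errors of the calls.* The matrix block of each estimate of $G(e^\theta)$ is exact. So while $F\le4$, a leaf moves $H$ by less than 1. There are at most $L/4$ stages, so the spectrum of $H$ stays in $[-nL,2]$. Hence $\tilde z(\theta)=(\pi(H),e^b)$ is within $\eta$ of $e^\theta$ in trace norm.

For a regular call we have $\rho_c\le3$, and Lemma 1 gives $\|\tilde z(\theta')-\tilde z(\theta)\|_1\le4\rho_c$. Write its result as $G(\tilde z(\theta')-\tilde z(\theta))+\xi_c$. By Lemma 3, each coordinate of $\xi_c$, and also $\frac14\langle z^c,\xi_c\rangle$, has conditional scale $\rho_c/(\ell_cL^7)$.

Apply (2) to single terms and to sums, replacing $\xi_c$ by zero if $c$ is irregular or its $Q$ fails the bound in Lemma 3. Outside a rare event, every regular $c$ satisfies

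$$\|\xi_c\|\le\frac{\rho_c}{\ell_cL^6},\qquad\Big\|\sum_{c'\le c}\ell_{c'}\xi_{c'}\Big\|\le L^{-4},\qquad\Big|\sum_{c'\le c}\ell_{c'}\langle z^{c'},\xi_{c'}\rangle\Big|\le L^{-4}.\tag{3}$$

The rest is deterministic. Assume (3), and assume that all calls made so far are regular.

*Accumulated error.* At leaf $t$ write $v'=G(z_t)+e_t$. By telescoping, $e_t$ is within $\eta$ of the sum of $\xi_c$ over the calls serving $t$. We claim that for each completed leaf $k$,

$$\Big|\sum_{t\le k}\langle z_t,e_t\rangle\Big|\le3L^{-2}.\tag{4}$$

Split $\langle z_t,\xi_c\rangle$ into $\langle z^c,\xi_c\rangle$ and $\langle z_t-z^c,\xi_c\rangle$. The first parts add up to the last sum in (3), except that the calls serving $k$ may be counted fewer than $\ell_c$ times. That changes the sum by at most $12L^{-5}$.

For the second parts, $\|z_t-z^c\|_1\le4\sum\rho_{c'}$, summed over the later calls serving $t$. When $c<c'$ both serve $t$,

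$$2\rho_c\rho_{c'}/\ell_c\le\rho_c^2/\ell_c+\rho_{c'}^2/\ell_{c'}.$$

The second parts therefore total at most

$$2L^{-5}\sum_{t\le k}\ \sum_{c\text{ serves }t}\rho_c^2/\ell_c\le2L^{-5}L^3.$$

The polynomial approximation adds at most $4n\eta$. This proves (4).

*A leaf.* Let leaf $t$ have input $\theta$, output $\theta^+$ and call $c$. By (1),

$$F(\theta^+)-F(\theta)=h\langle z_t,e_t\rangle+\Delta(\theta^+,\theta_t)-\Delta(\theta,\theta_t).$$

We have $\|\theta^+-\theta_t\|=h\|v'-v\|\le5h\rho_c=\rho_c/8$. Lemma 1 gives

$$\Delta(\theta^+,\theta_t)\le\rho_c^2/16,\qquad\rho(\theta,\theta^+)\le5\rho_c/4,\qquad\Delta(\theta,\theta_t)\ge\rho_c^2/2-\eta^2.$$

For a node $\nu$, let $f_\nu$ be the increase of $F$ from its input to its output. Let $q_\nu$ be the squared $\rho$-distance between these points, plus $\rho_c^2$ if $\nu$ is a leaf with call $c$. The bounds above give

$$f_t\le h\langle z_t,e_t\rangle+\eta^2-\gamma q_t.$$

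*An inner node.* The output $\bar\theta=(1-\gamma)\theta''+\gamma\theta$ satisfies

$$F(\bar\theta)=(1-\gamma)F(\theta'')+\gamma F(\theta)-\gamma\Delta(\theta,\bar\theta)-(1-\gamma)\Delta(\theta'',\bar\theta).$$

If $\nu$ has children $\nu',\nu''$, it follows that $f_\nu\le(1-\gamma)(f_{\nu'}+f_{\nu''})-\gamma q_\nu$. On expanding this recursion, all leaves below $\nu$ receive the same weight. Since $(1-\gamma)^J\ge1/2$, (4) gives, for every completed node,

$$f_\nu\le L^{-2}-\frac\gamma2\sum_{\mu\subseteq\nu}q_\mu,\tag{5}$$

where the sum is over $\nu$ and its descendants.

*The next call is regular.* Whenever a node is completed, its output is reached from $\theta^0$ through at most $J+1$ consecutive completed nodes. These contain all nodes completed so far. Adding (5) over them shows that the output has $F\le2$, and that $\sum q_\mu\le4L^2$ over all completed nodes.

If the next call is at a leaf, its input has $F\le2$ and $\|v\|\le3$. Its recorded point therefore has $F\le2e^{3h}<4$.

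The first call and a pending leaf call contribute at most 18 to $\sum\rho_c^2$. Every other call belongs to a completed leaf or compares the input and output of a completed node. So the sum, including the next call, is at most $2\sum q_\mu+19\le L^3$. Induction proves (i).

The recursion returns $\theta^*=\theta^0+\omega\sum_t(G(z_t)+e_t)$, and $\|\sum e_t\|\le L^{-4}+n\eta$ by (3). This proves (ii).

For (iii), the output of leaf $t$ has $F\le e^{3/8}F(\theta_t)$. By (5) and convexity, passing from the output of a node to that of its parent raises $F$ by at most $L^{-2}+2\gamma$. There are $J$ such passages. ∎

## Recovery of a feasible point

The matrix $S$ is a sum of $\tilde O(n)$ exponentials. One independent Gaussian sample from each could leave an error of order $\sqrt n$. We reduce this to a power of $L$ by splitting each exponential according to the size of its eigenvalues. The part with eigenvalues near $1/\ell$ has rank about $\ell$, and by Lemma 4 it changes little over $\ell$ steps. Those steps can therefore share one orthogonal system of samples.

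**Lemma 5:**

Suppose Lemma 4(i) holds. The construction below gives a matrix $Z$ with $O(nL^3)$ columns such that, for any fixed symmetric $B$ with $\|B\|\le1$, outside a rare event,

$$\Big|\Big\langle B,\ ZZ^T-\sum_te^{H_t}\Big\rangle\Big|\le L^6.$$

*Proof:*

For the $O(L^2)$ multiples $s$ of $1/L$ in $[-L-1,3]$, put

$$\phi_s(x)=\kappa\exp\big(x/2-L(x-s)^2\big),\qquad\kappa^{-2}=L\int e^{-2Lx^2}dx.$$

Poisson summation shows that $\kappa^2\sum_se^{-2L(x-s)^2}$, taken over all multiples of $1/L$, is $1+O(e^{-4L})$. For $-L\le x\le2$ the omitted terms total $O(e^{-2L})$. For $x<-L$ we have $e^x<e^{-L}$. Hence

$$\Big|\sum_s\phi_s(x)^2-e^x\Big|\le\eta\qquad(x\le2).\tag{6}$$

Also $\phi_s(x)\le\min(e^{x/2},2e^{s/2})$, and $\phi_s(x)\le\eta$ for $x\le s-1$. As a function of $e^{x/2}$, $\phi_s$ has derivative at most $L$ in absolute value. The expansion used for Lemma 1(i) then gives

$$\|\phi_s(H_t)-\phi_s(H_{t'})\|_F\le L\rho(\theta_t,\theta_{t'}).\tag{7}$$

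On the region in Lemma 2 we have $y^2-(x-s)^2\le16-4s$, so that lemma applies to $\phi_s$ with $\log K=O(L^2)$. Fix $s$, and let $P_t$ be the resulting polynomial evaluated at $H_t$. Then $\|P_t\|\le3e^{s/2}$ and $\|P_t\|_F\le3$.

*Blocks.* Suppose first that $e^{-s}<n$. Let $\ell\ge1$ be the least power of two with $\ell\ge e^{-s}$. Divide the leaves into the dyadic blocks of length $\ell$. For a block with first leaf $t_1$, draw $Q=Q(P_{t_1},11\ell)$ and set $P=P_{t_1}QQ^T$.

Since $F\le4$, at most $4e^{1-s}\le11\ell$ eigenvalues of $H_{t_1}$ exceed $s-1$. By Lemma 3, $\|P-P_{t_1}\|_F=O(\sqrt N\eta)$ outside a rare event.

Each $\theta_t$ in a block is joined to the input of the block by at most $L$ calls made inside it. So $\rho(\theta_t,\theta_{t_1})^2\le4L\sum\rho_c^2$, summed over the calls inside the block. By (7) and Lemma 4(i), summing over all blocks,

$$\sum_t\|P_t-P\|_F^2=O(\ell L^6).$$

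If $e^{-s}\ge n$, take $\ell=1$, $Q$ empty and $P=0$. In both cases the matrices $C_t=P_tBP_t-P^TBP$ satisfy

$$\sum_t\|C_t\|_F^2\le36e^s\sum_t\|P_t-P\|_F^2=O(L^6).\tag{8}$$

*Samples.* For a block whose $Q$ has $k$ columns, let $q=\lceil k/\ell\rceil+3=O(L)$. Let $\Omega$ consist of the first $k$ rows of a uniformly random rotation of order $q\ell$, and let $\Gamma$ be standard Gaussian. Put

$$\Xi=\sqrt{q\ell}\,Q\Omega+(I-QQ^T)\Gamma.$$

Assign $q$ columns $u$ of $\Xi$ to each $t$ in the block, and make each $q^{-1/2}P_tu$ a column of $Z$. Do this independently for all blocks and all $s$.

Each $u$ has $\mathbb Euu^T=I$. Since $\Omega\Omega^T=I$, the sum of $u^TP^TBPu$ over a block equals its expectation exactly. Hence

$$\Big\langle B,ZZ^T-\sum_{s,t}P_t^2\Big\rangle=\sum_{s,t,u}q^{-1}(u^TC_tu-\operatorname{tr}C_t)=:f.$$

Uniform measure on $\sqrt j\,SO(j)$, $j\ge3$, satisfies a logarithmic Sobolev inequality with an absolute constant (Meckes, 2019, Chapter 5). So does any product of such measures and standard Gaussian measures, and hence so does the joint law of the $\Xi$, a 1-Lipschitz image. Under such an inequality, the $L$th moment norm of $g-\mathbb Eg$ is at most $O(\sqrt L)$ times that of $|\nabla g|$ (Aida and Stroock, 1994).

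Let $V^2=\sum_{s,t}\|C_t\|_F^2$, which is $O(L^8)$ by (8). The function $|\nabla f|$ has mean and Lipschitz constant at most $2V$. Applying the moment inequality to $|\nabla f|$ and then to $f$ bounds the $L$th moment norm of $f$ by $O(LV)$. By Markov's inequality, $|f|=O(L^5)$ except with probability $\eta$. Finally (6) allows $\sum_sP_t^2$ to be replaced by $e^{H_t}$, with total error below 1. ∎

## The case of no-domain and the amount of computation

Let $M$ be $N+m$ plus the total number of nonzero entries of the $A_i$. Let $M_0\le M$ be $N$ plus the number of positions at which some $A_i$ is nonzero.

**Theorem 1:**

With probability at least $1-\delta$, the algorithm solves Problem S using $\tilde O(\epsilon^{-3/2})$ products. An answer $Y$ has $\tilde O(1/\epsilon)$ columns. With fast matrix multiplication, the number of exact arithmetic operations is

$$\tilde O(M\epsilon^{-1}+M_0\epsilon^{-3/2}).$$

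Ordinary matrix multiplication adds $\tilde O(N\epsilon^{-2})$.

*Proof:*

By Lemma 3 and (2), the estimate ending a stage is within $1/8$ of $F$ outside a rare event. So $F\le1/2$ before each doubling, and Lemma 4 applies to every stage. Exclude all the rare events.

After $k$ doublings, Lemma 4(ii) shows that $\theta$ differs from $G(S,a)+\log(2^k/d)I$ by at most $L/4$, and not at all in its matrix block.

If the algorithm stops with $2^k\ge d$, then $F\le1$ gives $\sum a_iB_i\prec0$. Hence $\sum a_iA_i\prec0$, and we return $a$.

Otherwise the last stage ends with $1/4\le F\le4$. The upper bound gives $G(S,a)\preceq LI$. The lower bound and Lemma 4(iii) give $F(\theta_t)\ge1/8$ throughout that stage, so

$$\operatorname{tr}S+\sum a_i\ge n/640.$$

If $\sum a_i\ge n/1280$, return $a$. This is correct, because

$$\sum a_iA_i\preceq\Big(2L-\frac\epsilon2\sum a_i\Big)I\prec0.$$

If not, apply Lemma 5 to each stage, for $B=I,B_1,\dots,B_m$. Join the resulting matrices side by side and multiply by $\sqrt\omega$. This gives $Z$ with $\langle B_i,ZZ^T\rangle\ge-L^7$ and $\|Z\|_F^2\ge n/2560$. Return $Y=Z/\|Z\|_F$, for which

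$$\operatorname{tr}A_iYY^T\ge-\epsilon/2-5120L^7/n\ge-\epsilon.$$

It remains to count. A call multiplies $\tilde O(\ell_c)$ vectors by matrix polynomials. Its sketch is a sum of $\tilde O(\ell_c)$ matrices of rank one, each needing one product of the second kind. In each stage $\sum\ell_c=O(nJ)$. Lemma 5 also multiplies $\tilde O(n)$ vectors by polynomials. Every polynomial has degree $\tilde O(\sqrt n)$ and is evaluated at a known linear combination of $I$ and the $A_i$. The total is $\tilde O(n^{3/2})$ products of the first kind and $\tilde O(n)$ of the second.

There are $\tilde O(n)$ distinct combinations, each assembled in $O(M)$ operations. A product of the first kind then costs $O(M_0)$, and one of the second kind $O(M)$.

The matrix multiplication exponent is below $5/2$ (Coppersmith and Winograd, 1990), and QR factorisation has the same exponent (Demmel, Dumitriu and Holtz, 2007). The dense algebra for a call or block of length $\ell$ therefore costs $\tilde O(N\ell^{3/2})$, or $\tilde O(N\ell^2)$ by ordinary multiplication. These sum to $\tilde O(Nn^{3/2})$ and $\tilde O(Nn^2)$ respectively. ∎

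**Corollary:**

Within the same bounds one can find $Y$ with $\operatorname{tr}YY^T=1$, and $y\ge0$ with $\sum y_i=1$, such that

$$\lambda_{\max}\Big(\sum y_iA_i\Big)-\min_i\operatorname{tr}A_iYY^T\le\epsilon.$$

*Proof:*

Bisect on $t\in[-1,1]$ down to an interval of length $\epsilon/2$. At each step apply Theorem 1 to $(A_i-tI)/2$ with accuracy $\epsilon/4$, dividing $\delta$ among the steps. ∎

## A family of problems on which no method is faster

The constraints below force a solution to contain about $1/\epsilon$ nearly null vectors of a hidden matrix, and each costs about $\epsilon^{-1/2}$ products. The closest earlier bound known to us concerns leading eigenvectors (Simchowitz, El Alaoui and Recht, 2018). It does not apply directly, since our constraints disclose vectors well correlated with those sought. The reduction to Krylov methods by a random rotation is in the manner of Chewi et al. (2023).

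**Theorem 2:**

Let $\epsilon\le2^{-10}$. There is a distribution on feasible instances of Problem S, with $m\le\epsilon^{-2}$ and $N=O(\epsilon^{-6})$, such that:

(i) every answer $Y$ has rank at least $1/(32\epsilon)$;

(ii) any randomised algorithm which reaches the data through at most $10^{-4}\epsilon^{-3/2}$ products succeeds with probability at most $1/10$. This holds even if a product returns all of $A_1u,\dots,A_mu$.

*Proof:*

Put $q=\lfloor10^{-4}\epsilon^{-3/2}\rfloor$ and $\alpha=256\epsilon\le1/4$. Let $r$ be the power of two with $1/(16\epsilon)<r\le1/(8\epsilon)$. Put $k=r/2$ and $w=r+q+k$.

*A measure.* The map $\lambda(\zeta)=\frac{1+\alpha}2-\frac{1-\alpha}4(\zeta+\zeta^{-1})$ takes the unit circle onto $[\alpha,1]$. It takes $\zeta_0=(1-\sqrt\alpha)/(1+\sqrt\alpha)$ to 0. Let $\mu$ be the image of the Poisson measure at $\zeta_0$. For a polynomial $f$ of degree at most $q$, the function $\log|\zeta^qf(\lambda(\zeta))|$ is subharmonic. Hence

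$$\log|f(0)|\le\int\log|f|\,d\mu+3q\sqrt\alpha.\tag{9}$$

Let $\lambda_j\in[\alpha,1]$ and $\mu_j>0$, for $1\le j\le q+1$, be the nodes and weights of Gaussian quadrature for $\mu$. The rule is exact up to degree $2q$.

*The instances.* Split $\mathbb R^N$ into blocks $0,1,\dots,q+1$. Block 0 has dimension $r$, and the others have dimension $n_0=100(q+1)w^2$. Let $W_0$ be zero on block 0 and $\lambda_jI$ on block $j\ge1$.

Let $V$ be the $N\times r$ matrix with blocks $I/\sqrt2$ and $\sqrt{\mu_j/2}\,V_j$, where $V_j^TV_j=I$. Then $V^TV=I$. Put $W=\Omega^TW_0\Omega$, with $\Omega$ uniform among orthogonal matrices satisfying $\Omega V=V$.

The symmetric matrices of order $r$ have an orthogonal basis $I,U_1,U_2,\dots$ consisting of orthogonal matrices. One may take the symmetric Kronecker products of

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\ \begin{pmatrix}0&1\\1&0\end{pmatrix},\ \begin{pmatrix}1&0\\0&-1\end{pmatrix},\ \begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

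The constraint matrices are

$$-W,\qquad VV^T-\tfrac12I,\qquad \pm VU_iV^T.$$

The projection onto the null space of $W$, divided by $r$, is feasible. So answer (b) is impossible. Only $W$ is unknown, and every product can be computed from one vector $Wu$.

*What an answer contains.* Let $Y$ be an answer and $C=V^TYY^TV$. Then $\operatorname{tr}C\ge7/16$ and

$$\|C-(\operatorname{tr}C)I/r\|_F^2=r^{-1}\sum\langle U_i,C\rangle^2\le r\epsilon^2\le1/(64r).$$

So at most $4r/9$ eigenvalues of $C$ lie below $1/(4r)$. This proves (i).

Let $U$ hold $k$ orthonormal eigenvectors of $C$ with eigenvalues $c_i\ge1/(4r)$, and put $Z=YY^TVU\operatorname{diag}(1/c_i)$. Then $V^TZ=U$ and $ZZ^T\preceq4rYY^T$, so $\operatorname{tr}Z^TWZ\le8k\epsilon$. The blocks $Z_j$ of $\Omega Z$ therefore satisfy

$$\sum_{j\ge1}\|Z_j\|_F^2\le k/32,\qquad\|Z_0/\sqrt2-U\|_F^2\le k/32.\tag{10}$$

In particular, at least $k/2$ singular values of $Z_0$ are at least $1/\sqrt2$.

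*What an algorithm can reach.* Fix the random numbers of the algorithm. Let $u_1,\dots,u_q$ be the vectors it multiplies by $W$. Let $u_{q+1},\dots,u_{q+k}$ be the columns of the matrix $Z$ formed from its output, or zero if $Z$ cannot be formed.

Reveal $\Omega$ gradually. Before step $l$ it is known on the span of $V$, the earlier $u_i$ and the earlier replies. Given this, it is uniform among orthogonal extensions. If $u_l$ has a component orthogonal to that span, the image of this component has a uniformly random direction orthogonal to the image of the span. We generate the direction by projecting a new standard Gaussian vector $\chi_l$. For $l\le q$ we then reveal $\Omega^T$ on $W_0\Omega u_l$.

It follows that $\Omega u_l$ is a linear combination of the columns $\psi_i$ of

$$\Psi=[V,\ n_0^{-1/2}\chi_1,\dots,n_0^{-1/2}\chi_{q+k}]$$

and of the vectors $W_0\Omega u_i$ with $i<l$ and $i\le q$. By induction, $\Omega u_l=\sum_ip_{il}(W_0)\psi_i$ for polynomials $p_{il}$. Solving the recurrence, the last $k$ columns of $(p_{il})$ form the matrix

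$$P(\lambda)=K'+\lambda K(I-\lambda T)^{-1}T'.$$

Here $K,K',T,T'$ do not depend on $\lambda$, and $T$ is strictly triangular of order $q$. The entries of $P$ have degree at most $q$. Writing $\Psi_j$ for the blocks of $\Psi$ and $\lambda_0=0$, we have $Z_j=\Psi_jP(\lambda_j)$.

The essential fact is that square compressions of $P$ also have determinants of degree at most $q$. For constant $\Lambda$ and $\Lambda'$,

$$\det(\Lambda P(\lambda)\Lambda')=\det\begin{pmatrix}I-\lambda T&-\lambda T'\Lambda'\\ \Lambda K&\Lambda K'\Lambda'\end{pmatrix},$$

and $\lambda$ occurs in only $q$ rows on the right.

*The Gaussian vectors.* For $j\ge1$, consider $V_j$ together with block $j$ of the vectors $n_0^{-1/2}\chi_l$. Their Gram matrix has expected squared Frobenius distance at most $2w^2/n_0$ from $I$. Block 0 of these vectors has expected squared Frobenius norm at most $w^2/n_0$. By Markov's inequality, with probability at least $9/10$,

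$$\|\Psi_0\|\le1,\qquad\Psi_j^T\Psi_j\succeq\tfrac14\mu_jI\quad(j\ge1).\tag{11}$$

*Conclusion.* Suppose that (11) holds and the algorithm succeeds. By quadrature and (10),

$$\int\|P\|_F^2\,d\mu=\sum_j\mu_j\|P(\lambda_j)\|_F^2\le k/8.$$

Compress $\Psi_0P(\lambda)$ to the leading $k/2$ left and right singular vectors of $Z_0$, and let $f(\lambda)$ be the determinant. Then $\deg f\le q$ and $|f(0)|^{4/k}\ge1/2$. The inequality of arithmetic and geometric means gives $|f|^{4/k}\le2\|P\|_F^2/k$, so $\int|f|^{4/k}d\mu\le1/4$.

Jensen's inequality and (9) now give $\log2\le12q\sqrt\alpha/k$. Hence $q\ge\epsilon^{-3/2}(\log2)/6144$, contrary to the choice of $q$. So the algorithm can succeed only when (11) fails. ∎

Theorem 2 concerns methods which return a solution. It leaves open whether the verdict alone can be reached with fewer products. We have not optimised the powers of $L$ or analysed rounding error.
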